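# Breakdown Threshold of Log-Regularly Varying Scale Mixtures for High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression with log-regularly varying errors is known to discard outliers that diverge while the sample size $n$ is held fixed. This paper determines what the posterior does when an adversary places the outliers anywhere and the number of predictors may far exceed $n$. For the mixture error distribution of Hamura, Irie and Sugasawa, with tail parameter $\gamma$ and a sparse shrinkage prior, there is a sharp transition at the outlier fraction $2(1+\gamma)\log\log n/\log n$. Below it, the posterior contracts at the minimax rate up to logarithmic factors, uniformly over the outliers and without knowledge of their number, the sparsity or the noise level. Above it, the worst-case error at fraction $\alpha$ is exactly of order $n^{\alpha/(2-4\alpha)}/(\log n)^{1+\gamma}$. The cause is outlier rejection itself: every symmetric unimodal error density with this property has asymptotic breakdown point zero. Allowing at most half of the observations to be flagged as outliers removes the failure and extends the near-minimax rate to any fraction below one half. Finally, for very sparse signals and up to nearly $\sqrt n$ arbitrary outliers, the posterior is close in total variation to the normal-theory posterior of the uncontaminated data.

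## 1 Introduction

A Bayesian model is called posterior robust if observations that tend to infinity eventually have no effect on the posterior (O'Hagan, 1979). When the scale is unknown, this property is obtained from error densities that decay like $1/|t|$ up to logarithmic factors (Desgagné, 2015; Gagnon et al., 2020). Hamura et al. (2022) combined such tails with the two-component model of Box and Tiao (1968). Their extremely heavily-tailed error (EH) distribution admits a Gibbs sampler and is posterior robust under shrinkage priors. Their theorem requires fewer predictors than observations, and they left robust high-dimensional regression as an open problem.

Posterior robustness concerns a fixed sample and infinitely distant outliers. It gives no bound on the damage done by outliers of finite size, although its conditions on the number of outliers are commonly read as a breakdown point close to one half (Gagnon et al., 2020; Gagnon, 2025). Later work largely keeps this framework. Hamura et al. (2024) and Arashi and Sadeghkhani (2026) remove the restriction on the dimension by detaching the outlier component from the error scale, again for a fixed sample. Han et al. (2026) let the sample size grow in quantile regression, with fixed dimension and outliers larger than a power of $n$. Meanwhile, Gagnon and Desgagné (2024) report a dataset in which moderate outliers distort a posterior robust model but not a nearly Cauchy one.

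Guarantees that are uniform over the outliers are available for frequentist estimators. With $k$ active predictors out of $p$ and a fraction $\alpha$ of corrupted responses, the optimal error is $\{k\log(p/k)/n\}^{1/2}+\alpha$ (Gao, 2020). Penalized estimators attain it up to a logarithmic factor for small $\alpha$ (Dalalyan and Thompson, 2019; Minsker et al., 2022). Related Bayesian theory usually replaces the likelihood by a robust loss (Baraud and Birgé, 2020; Chakraborty et al., 2024; Marusic et al., 2025). We know of no such guarantee for the ordinary posterior of a heavy-tailed regression model with $p>n$.

We prove this guarantee for the EH model and find exactly where it ends. The posterior is nearly minimax up to a critical fraction of outliers that tends slowly to zero, and we determine the order of its worst-case error beyond that fraction. We then show that posterior robustness forces asymptotic breakdown point zero for any symmetric unimodal error density. The finite mixture structure offers a way out, because one can restrict the number of observations assigned to the heavy component. With this restriction, the model rejects diverging outliers, is nearly minimax for any fraction below one half, and reproduces normal-theory inference when outliers are few.

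Several ingredients come from earlier work. That concentrated data can make a $t$-likelihood degenerate at zero scale is classical (Kent and Tyler, 1991; Fernández and Steel, 1999). Hooker and Vidyashankar (2014) distinguish fixed-sample from asymptotic breakdown for Bayesian estimators. The restriction to half of the sample follows the idea of least trimmed squares (Rousseeuw, 1984), and Arashi and Sadeghkhani (2026) use the same prior on the indicators to prove rejection at fixed $n$. Our proofs use the prior mass method of Ghosal et al. (2000), prior conditions like those of Song and Liang (2023), local curvature as in Loh (2017), and an incoherence bound in the spirit of Dalalyan and Thompson (2019).

Section 2 states the results, Section 3 describes the change needed in the sampler, and Section 4 discusses limitations. The theorems are proved in the Supplementary Materials.

## 2 Robust high-dimensional regression

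### 2.1 The EH model

Consider the model $y_i=x_i^\top\beta+\sigma\varepsilon_i$ for $i=1,\dots,n$, with $\beta\in\mathbb R^p$. Given $s$, the indicators $z_i$ are independent Bernoulli variables with mean $s$. Given the indicators, the errors are independent with densities $f_{z_i}$, where $f_0=\phi$ is the standard normal density and

$$
f_1(t)=\int_0^\infty \frac{e^{-t^2/(2u)}}{\sqrt{2\pi u}}\,H(u)\,du,\qquad
H(u)=\frac{\gamma}{(1+u)\{1+\log(1+u)\}^{1+\gamma}},\qquad \gamma>0 .
$$

The EH density is $f_s=(1-s)f_0+sf_1$. As in Hamura et al. (2022), we use the independent priors

$$
s\sim U(0,1),\qquad \sigma^{-2}\sim{\rm Ga}(a,b),\qquad \beta_j/\sigma\sim\pi_\beta\quad(j=1,\dots,p).
$$

We write $\Pi$ for the prior and $\Pi(\cdot\mid y)$ for the posterior. The latter is proper for every $y$, because $f_s$ is bounded and $\sigma$ has all negative prior moments. We put $|z|=\sum_i z_i$ and denote the Euclidean norm by $\|\cdot\|$.

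### 2.2 Adversarial outliers

The uncontaminated responses are $y_i^0=x_i^\top\beta_0+\sigma_0\xi_i$. The vectors $w_i=(\xi_i,x_i)$ are i.i.d., and $\xi_i\sim N(0,1)$ is independent of $x_i$. The observed response is any element of

$$
\mathcal Y_m=\{y\in\mathbb R^n:\ y_i\ne y_i^0\text{ for at most } m \text{ indices}\}.
$$

Thus both the positions and the values of the outliers may depend on all the data. Put $\alpha=m/n$ and $q=\max(n,p)$.

We let $n\to\infty$. The quantities $p,k,m,\beta_0,\pi_\beta$ and the law of $x_i$ may vary with $n$. The positive constants $\gamma,a,b,\sigma_0,\kappa,\delta,A,B$ are fixed.

- **(A.1)** For every unit vector $v\in\mathbb R^{p+1}$, we have $E\exp\{(w_1^\top v)^2/\kappa^2\}\le2$ and $P(|w_1^\top v|\le h)\le\kappa h$ for all $h>0$.
- **(A.2)** $\alpha\le1/2-\delta$. The vector $\beta_0$ has at most $k$ nonzero entries, where $k\ge1$ and $k\log q=o(n)$, and $\|\beta_0\|_\infty\le\sigma_0q^B$.
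- **(A.3)** $\pi_\beta(\{|t|>q^{-A}\})\le q^{-A}$, and $\pi_\beta([t-h,t+h])\ge hq^{-B}(1+|t|)^{-B}$ for all $t\in\mathbb R$ and $0<h\le1$. Here $A\ge A_0$, a sufficiently large constant depending only on $(\gamma,\kappa,\delta)$.

Assumption (A.1) holds for Gaussian predictors, with or without an intercept, if the eigenvalues of $E[x_1x_1^\top]$ are bounded away from zero and infinity. Assumption (A.2) allows $p$ to be nearly exponential in $n$ and requires no minimum signal strength.

Assumption (A.3) holds for the horseshoe prior (Carvalho et al., 2010) with global scale $\tau=q^{-2A}$ and $B\ge 2A+1$. Indeed, its mass outside $[-t,t]$ is at most $\tau/t$, and its density is at least a constant times $\tau/(1+t^2)$. The assumption also holds for a point mass at zero mixed with a Cauchy slab of weight $q^{-A}$. Neither prior depends on $k$, $m$ or $\sigma_0$.

### 2.3 Breakdown threshold for the EH distribution

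With the convention $0\log(e/0)=0$, define

$$
r_n=\sqrt{\frac{k\log q}{n}}+\alpha\log\frac e\alpha,\qquad
\omega_n=\frac{n^{\alpha/(2-4\alpha)}}{(\log n)^{1+\gamma}} .
$$

**Theorem 1.** *Under (A.1)–(A.3), there is a constant $M$, depending only on the fixed constants, for which the following limits hold in probability.*

*(a) If $\omega_n\le1/M$, then*
$$\sup_{y\in\mathcal Y_m}\Pi(\|\beta-\beta_0\|>M\sigma_0r_n\mid y)\to0 .$$

*(b) Whatever the value of $\omega_n$,*
$$\sup_{y\in\mathcal Y_m}\Pi(\|\beta-\beta_0\|>M\sigma_0\max\{1,\omega_n\}\mid y)\to0 .$$

*(c) If $\omega_n\ge M$, then*
$$\sup_{y\in\mathcal Y_m}\Pi(\|\beta-\beta_0\|>\sigma_0\omega_n/M\mid y)\to1 .$$

The transition occurs where $\omega_n$ is of constant order, that is, at

$$
\alpha=\frac{2(1+\gamma)\log\log n+O(1)}{\log n}.
$$

Above it, parts (b) and (c) determine the worst-case error up to a constant factor.

The rate in (a) is optimal up to logarithmic factors. An error of order $\{k\log(p/k)/n\}^{1/2}$ is unavoidable even without outliers (Raskutti et al., 2011). An error of order $\alpha$ is unavoidable by the usual two-point argument (Chen et al., 2016). To see this, take $\beta_0=0$ and $\beta_0=(\sigma_0\alpha/(2\kappa),0,\dots,0)^\top$. The two samples can be coupled so that they share their predictors and each pair of responses differs, independently, with probability at most $\alpha/2$. If $m\to\infty$, then with probability tending to one each sample is a contaminated version of the other.

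The form of $\omega_n$ has a simple explanation. Suppose that the outliers lie on a regression plane at distance $\omega$ from the true one. If that plane is fitted with a small $\sigma$, each outlier contributes $1/\sigma$ to the likelihood. Each genuine observation contributes about $\omega^{-1}\{\log(\omega/\sigma)\}^{-1-\gamma}$, which barely depends on $\sigma$. Only the prior stops the collapse of the scale, and it does so at $\sigma\approx n^{-1/2}$. This fit beats the correct one when $\omega$ is of smaller order than $\omega_n$.

### 2.4 Tail heaviness and breakdown

The insensitivity to $\sigma$ just described is exactly what posterior robustness asks for. The failure is therefore not special to the EH distribution or to the priors above.

In this subsection, fix $p$, $\beta_0$ and a law of $w_i$ satisfying (A.1). Give $(\beta,\sigma)$ any fixed proper prior with full support. Model the errors as i.i.d. from a symmetric density $f$ that is nonincreasing on $[0,\infty)$. The density $f$ may be fixed or may have its own proper prior, independent of $(\beta,\sigma)$. Consider the following condition.

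- **(T)** For every $\nu>0$ there is $c>0$ such that, with positive prior probability, $f(t)\ge c(1+|t|)^{-1-\nu}$ for all $t$.

**Theorem 2.** *(a) Let $f$ be fixed, positive and continuous, and let $(\beta,\sigma)$ have a positive prior density. Suppose that, for some dataset, the posterior density converges pointwise as $y_1\to\infty$ to the posterior density without $y_1$. Then (T) holds.*

*(b) Assume (T), and fix any $\alpha\in(0,1)$, $\beta^*\in\mathbb R^p$ and $\eta>0$. Independently of everything else, replace each $y_i^0$ with probability $\alpha$ by $x_i^\top\beta^*+\sigma^*\xi_i$. For every sufficiently small fixed $\sigma^*>0$,*
$$\Pi(\|\beta-\beta^*\|<\eta\mid y)\to1\quad\text{almost surely as } n\to\infty .$$

Thus any positive fraction of outliers can move the limiting posterior to any prescribed location. In this sense, the asymptotic breakdown point is zero. The contaminating law is continuous, so no exact ties are involved. The theorem covers the EH model with fixed or random $(s,\gamma)$ and the log-Pareto-tailed normal model of Gagnon et al. (2020). It also covers the $t$-model when the prior on the degrees of freedom has support reaching zero.

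### 2.5 Robustness for the capped model

To escape Theorem 2 we give up the conditional independence of the errors. Define the capped posterior by

$$
\Pi_{\rm cap}(\cdot\mid y)=\Pi(\cdot\mid y,\ |z|\le n/2).
$$

It is the ordinary posterior of the proper model in which the prior of $(s,z)$ is conditioned on $|z|\le n/2$.

**Theorem 3.** *Under (A.1)–(A.3), and with no condition on $\omega_n$, there is a constant $M$ such that*
$$\sup_{y\in\mathcal Y_m}\Pi_{\rm cap}(\|\beta-\beta_0\|>M\sigma_0r_n\mid y)\to0\quad\text{in probability.}$$

The cap preserves the rejection of diverging outliers. Fix $n$ and $m\le n/2$, and suppose that the EH model with some fixed $s\in(0,1)$ is posterior robust. Its posterior for $(\beta,\sigma)$ then converges in total variation by Scheffé's lemma. Given $(\beta,\sigma)$, each outlier has $z_i=1$ with probability tending to one, so the posterior of $(\beta,\sigma,z)$ converges as well. Passing to the capped prior reweights this posterior by a bounded function of $z$ with positive limiting mean. Hence the capped posterior converges to the one given only the non-outliers and the event that the outliers are flagged.

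### 2.6 Equivalence to the normal posterior

Let $\Pi_N(\cdot\mid y^0)$ be the posterior of $(\beta,\sigma)$ computed from the uncontaminated data, with normal errors and the same prior.

**Theorem 4.** *Assume (A.1)–(A.3) and $(m+k\log q)\,k\log q\,(\log n)^4=o(\sqrt n)$. Then the marginal posterior of $(\beta,\sigma)$ satisfies*
$$\sup_{y\in\mathcal Y_m}\big\|\Pi(\cdot\mid y)-\Pi_N(\cdot\mid y^0)\big\|_{\rm TV}\to0\quad\text{in probability.}$$
*The same holds for $\Pi_{\rm cap}$.*

This is a high-dimensional form of posterior robustness that holds for outliers of every size. For $m=0$, it shows that the heavy component asymptotically costs no efficiency, as the simulations of Hamura et al. (2022) suggest.

The order $\sqrt n$ cannot be improved beyond factors involving $k$ and $\log q$. By Lemmas S6 and S7, $\Pi_N$ contracts at rate $(k\log q/n)^{1/2}$. If $m/\sqrt{nk\log q}\to\infty$, the two coupled samples in Section 2.3 therefore have asymptotically singular normal posteriors, and no procedure can approximate both.

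## 3 Posterior Computation

The cap multiplies the joint density by an indicator that involves only $z$. In the Gibbs sampler of Hamura et al. (2022), only the update of $z$ needs to change. One draws the whole vector from its usual independent Bernoulli conditionals, accepts it if $|z|\le n/2$, and otherwise keeps the current vector. This is an independence Metropolis–Hastings step whose acceptance probability is zero or one.

## 4 Discussions

Rejection of diverging outliers and resistance to a fixed fraction of outliers are incompatible for symmetric unimodal i.i.d. errors. The latent indicators of the EH model make it possible to have both, also in high dimensions.

The critical fraction decreases very slowly. For $\gamma=1$ and $n=10^6$, the equation $\omega_n=1$ gives $\alpha\approx0.30$, although our constants are too rough to locate the transition at a given $n$. Theorem 1 thus supports the original model under light contamination.

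Our results leave several questions open. They do not cover contaminated predictors or an unrestricted half-Cauchy prior on the global shrinkage scale. We have not removed the factor $\log(e/\alpha)$ from the rate. Finally, the theorems concern the exact posterior and give no bound on the mixing time of the sampler.

---

# Supplementary Materials

## S1 Lemmas

Except in Section S3, we assume (A.1)–(A.3) and take $n$ large. We set $\sigma_0=1$, since rescaling only changes $b$.

Positive constants $c,C$ depend only on $(\gamma,\kappa,\delta)$, whereas $c',C'$ may also depend on $(a,b,A,B)$. Their values may change between occurrences. Only finitely many constants $C$ occur, and $A_0$ is chosen larger than $7+1/\delta$ and larger than twice each of them.

"With high probability" (w.h.p.) refers to an event that depends only on $w_1,\dots,w_n$ and whose probability tends to one. Bounds that hold w.h.p. are therefore simultaneous over $y\in\mathcal Y_m$. We work on the event

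$$
\mathcal E=\Big\{\max_i|\xi_i|\le2\sqrt{\log n},\ \ \max_{i,j}|x_{ij}|\le2\kappa\sqrt{\log q},\ \ \sum_i\xi_i^2\le2n,\ \ \sum_i|x_{i1}|\le2\kappa n\Big\},
$$

whose probability tends to one by (A.1). On $\mathcal E$ we have $\|w_i\|\le q$. Write

$$
\Delta=\beta-\beta_0,\qquad u_i=x_i^\top\Delta,\qquad R=(1+\|\Delta\|^2)^{1/2},\qquad J=\#\{j:|\beta_j|>\sigma q^{-A}\},
$$

$$
\Theta=\{(\beta,\sigma):\ \|\Delta\|\le q^{1/\delta},\ q^{-1}\le\sigma\le q^{1/\delta}\}.
$$

Also put $\rho_s=-\log f_s$ and

$$
\ell(t)=1+\log(1+|t|),\qquad G(t)=(1+|t|)\,\ell(t)^{1+\gamma},\qquad g=1/G,\qquad g_\sigma(t)=\sigma^{-1}g(t/\sigma).
$$

**Lemma S1.**

*(i) $cg\le f_1\le Cg$ and $f_0(t)\le Cg(t)(1+|t|)^{-1/\delta}$.*

*(ii) $|\log G(t)-\log G(t')|\le(2+\gamma)\,|\log\{(1+|t|)/(1+|t'|)\}|$.*

*(iii) $g_\sigma(\zeta-u)\le g(\zeta)\,G(\sigma+|u|)/\sigma$ for all $\zeta,u\in\mathbb R$ and $\sigma>0$.*

*(iv) For $t>0$ and $0<s\le1$,*
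$$
0\le-f_1'(t)\le \frac{Cf_1(t)}{1+t},\qquad
0\le\rho_s'(t)\le C\min\{1+t,\sqrt{\log(e/s)}\},\qquad t\rho_s'(t)\le C\log(e/s).
$$
*Moreover, $\rho_s'\ge c$ on $[1,2]$.*

*Proof.* The function $f_1$ is positive and continuous. By Proposition 1 of Hamura et al. (2022), $f_1(t)|t|(\log|t|)^{1+\gamma}$ has a positive finite limit as $|t|\to\infty$. This gives (i).

With $x=\log(1+|t|)$, we have $\log G=x+(1+\gamma)\log(1+x)$. This function of $x$ is $(2+\gamma)$-Lipschitz, which gives (ii). It is also increasing and subadditive, so (iii) follows from $1+|\zeta|\le(1+|\zeta-u|/\sigma)(1+\sigma+|u|)$.

For (iv), the bound $H\le\gamma$ gives
$$
0<-f_1'(t)=\int_0^\infty \frac{t\,e^{-t^2/(2u)}}{\sqrt{2\pi u^3}}H(u)\,du\le\gamma .
$$
The inequality $x^2e^{-x^2/2}\le Ce^{-x^2/8}$ gives $-tf_1'(t)\le Cf_1(t/2)\le Cf_1(t)$. These prove the first claim. Next,
$$
\rho_s'(t)=\chi t+(1-\chi)\frac{-f_1'(t)}{f_1(t)},\qquad \chi=\frac{(1-s)f_0(t)}{f_s(t)}\le\min\{1,Ce^{-t^2/4}/s\}.
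$$
If $t^2\ge8\log(e/s)$, then $\chi\le Ce^{-t^2/8}$. Otherwise we use $\chi\le1$. The upper bounds follow. On $[1,2]$, both terms of the convex combination are bounded below. ∎

**Lemma S2.**

*(i) $\int q^{AJ/2}\,\Pi(d\beta\mid\sigma)\le e$ for every $\sigma$.*

*(ii) Suppose that $\bar\beta$ has at most $k+1$ nonzero entries, $\|\bar\beta-\beta_0\|\le q^{1/\delta}$ and $q^{-1}\le\sigma\le q$. Then $\Pi(\|\beta-\bar\beta\|_\infty\le q^{-5}\mid\sigma)\ge q^{-C'k}$.*

*Proof.* The integral in (i) is at most $(1+q^{-A/2})^p\le e$. In (ii), the zero coordinates of $\bar\beta$ together contribute at least $(1-q^{-A})^p\ge1/2$. Each other coordinate contributes at least $q^{-C'}$, by (A.3) with $t=\bar\beta_j/\sigma$ and $h=q^{-5}/\sigma$. ∎

**Lemma S3.** *Let $F$ be a random function of $\theta=(\beta,\sigma,s)$ on a deterministic subset of $\Theta\times[0,1]$. Suppose that $Ee^{F(\theta)}\le1$ for each $\theta$, and that on $\mathcal E$ the function $F$ is $q^6$-Lipschitz in the maximum norm. Then w.h.p. $F(\theta)\le C(J+1)\log q$ for all $\theta$.*

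*Proof.* Fix $S\subset\{1,\dots,p\}$ and consider the points with $\{j:|\beta_j|>\sigma q^{-A}\}=S$. Their coefficients outside $S$ are at most $q^{1/\delta-A}\le q^{-6}/2$ in absolute value. These points can therefore be divided into at most $(3q^{6+1/\delta})^{|S|+2}$ cells of diameter at most $q^{-6}$.

Choose one point in each nonempty cell. By Markov's inequality, $F$ exceeds $C(|S|+1)\log q$ at that point with probability at most $q^{-C(|S|+1)}$. There are at most $q^j$ sets of size $j$, so the sum of these probabilities tends to zero for large $C$. On $\mathcal E$, the function $F$ varies by at most one within a cell. ∎

In each application below, the domain is convex, and $F$ is a sum of $O(n)$ terms or a maximum of such sums. On $\mathcal E$, each term is Lipschitz in each coordinate with constant $O(q^3)$. This follows from $\|w_i\|\le q$, $\sigma\ge1/q$, Lemma S1(iv), and $|\partial_s\log f_s|\le C/s$, since we only use $s\ge1/n$. The Lipschitz hypothesis thus always holds.

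**Lemma S4.**

*(i) If $f$ is a symmetric density that is nonincreasing on $[0,\infty)$, then $E[\sigma^{-1}f(w_1^\top v/\sigma)]\le\kappa/(2\|v\|)$.*

*(ii) Fix deterministic $v_0\in\{0,1\}$ and $\bar\beta$, and put $v=(v_0,\bar\beta-\beta)$. Then w.h.p., throughout $\Theta$,*
$$
U:=\sum_{i=1}^n\Big|\log\frac{\sigma+|w_i^\top v|}{\sigma+\|v\|}\Big|\le C(n+J\log q).
$$

*Proof.* The density $\sigma^{-1}f(\cdot/\sigma)$ is a mixture of uniform densities on symmetric intervals. For each of these, (i) is immediate from (A.1).

For (ii), the case $v=0$ is trivial. Otherwise let $W=|w_1^\top v|/\|v\|$. Then $Ee^{U/2}\le\{E(W^{1/2}+W^{-1/2})\}^n\le C^n$ by (A.1). Apply Lemma S3 to $U/2-n\log C$ and use $\log q=o(n)$. ∎

Lemmas S1(ii) and S4(ii) give the following *replacement rule* on $\Theta$. In a product over any set of indices of factors $g_\sigma(w_i^\top v)$, $G(\sigma+|w_i^\top v|)$ or $(1+|w_i^\top v|/\sigma)^{-1/\delta}$, we may replace every $w_i^\top v$ by $\|v\|$ at the cost of a factor $C^nq^{CJ}$.

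Given $y\in\mathcal Y_m$, choose a set $\mathcal L$ of exactly $m$ indices that contains all altered ones, and let $\mathcal K$ be its complement. Put $\zeta_i=y_i-x_i^\top\beta_0$, so that $\zeta_i=\xi_i$ on $\mathcal K$. Define

$$
L(\beta,\sigma,z)=\prod_{i=1}^n\frac1\sigma f_{z_i}\Big(\frac{\zeta_i-u_i}\sigma\Big),\qquad
L_0=\prod_{i\in\mathcal K}\phi(\xi_i)\prod_{i\in\mathcal L}g(\zeta_i).
$$

Define $L(\beta,\sigma,s)$ in the same way with $f_s$ in place of $f_{z_i}$. It is the prior average of $L(\beta,\sigma,z)$ given $s$. The posterior of $(\beta,\sigma,s,z)$ is the normalization of the measure $dQ=\{L(\beta,\sigma,z)/L_0\}\,d\Pi$. Let

$$
E_0=\{\|\Delta\|_\infty\le q^{-5},\ 1\le\sigma\le1+q^{-5},\ z=1_{\mathcal L}\},\qquad T=k\log q+m\log(e/\alpha).
$$

**Lemma S5.** *On $\mathcal E$, $Q(E_0)\ge\max\{e^{-C'T},e^{-Cn}\}$.*

*Proof.* On $E_0$ we have $|u_i|\le q^{-3}$. Hence each index in $\mathcal K$ contributes at least $\exp(-q^{-2})$ to $L/L_0$, and each index in $\mathcal L$ contributes at least $c$. The event $z=1_{\mathcal L}$ has prior probability $\{(n+1)\binom nm\}^{-1}$, and $\binom nm\le(e/\alpha)^m$. The conditions on $(\beta,\sigma)$ have prior probability at least $q^{-C'k}$ by Lemma S2. Therefore
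$$Q(E_0)\ge\exp\{-Cm\log(e/\alpha)-C'k\log q\}.$$
Both bounds follow, since $m\log(e/\alpha)\le n$ and $k\log q=o(n)$. ∎

Call a set $E$ *negligible* if $\sup_{y\in\mathcal Y_m}Q(E)/Q(E_0)\to0$ in probability. Its posterior probability then tends to zero uniformly, even after conditioning on any event that contains $E_0$. When $m=0$, this applies to $\Pi_N(\cdot\mid y^0)=\Pi(\cdot\mid y^0,z=0)$.

**Lemma S6.** *There is $C_1\ge3$, depending only on $(\gamma,\kappa,\delta)$, such that with $\Theta_1=\{\|\Delta\|\le C_1,\ C_1^{-1}\le\sigma\le C_1\}$ the following sets are negligible:*

*(i) $\Theta^c$;*

*(ii) $\{R>C'\max(1,\omega_n)\}$;*

*(iii) $\Theta_1^c$, provided that $\omega_n\le c'$;*

*(iv) $\Theta_1^c\cap\{|z|\le n/2\}$.*

*Proof.* By Lemma S1(i) and (iii) and $\sum_i\xi_i^2\le2n$, for every $z$,

$$
\frac{L(\beta,\sigma,z)}{L_0}\le C^n\prod_{i\in\mathcal K}g_\sigma(\xi_i-u_i)\prod_{i\in\mathcal L}\frac{G(\sigma+|u_i|)}\sigma . \tag{S1}
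$$

The right side does not involve the values of the outliers. Since $\alpha\le1/2-\delta$ and $R\ge1$,

$$
(\sigma+R)^{-(1-\alpha)}G(\sigma+R)^\alpha\le C(\sigma+R)^{-\delta}. \tag{S2}
$$

We also use $d\Pi=2^ae^{-b/(2\sigma^2)}d\widetilde\Pi$, where $\widetilde\Pi$ is the prior with $b$ replaced by $b/2$.

*Part (i).* Lemma S4(i), applied to the normalized $g$, and the bound $g_\sigma\le1/\sigma$ give $Eg_\sigma(\xi_i-u_i)\le C/(\sigma+R)$. Lemma S1(ii) and (A.1) give $EG(\sigma+|u_i|)\le CG(\sigma+R)$. Sum the right side of (S1) over the at most $2^n$ choices of $\mathcal L$. By independence and (S2), the expectation of this sum is at most
$$C^n(\sigma+R)^{-\delta n}\max(1,\sigma^{-n/2}).$$
Outside $\Theta$, either $\sigma+R>q^{1/\delta}$ or $\sigma<1/q$. Moreover, $\max(1,\sigma^{-n/2})e^{-b/(4\sigma^2)}\le(C'n)^{n/4}$. The prior integral of the expectation over $\Theta^c$ is thus at most
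$$(C'n)^{n/4}(q^{-n}+e^{-bq^2/4})\le n^{-n/2}.$$
By Markov's inequality, $Q(\Theta^c)\le n^{-n/4}$ w.h.p. Lemma S5 now gives (i).

*A bound on $\Theta$.* Apply the replacement rule to (S1), with $v=(1,-\Delta)$ and $v=(0,-\Delta)$. This gives

$$
\frac{L(\beta,\sigma,z)}{L_0}\le C^nq^{CJ}\Psi^n,\qquad
\Psi=g_\sigma(R)^{1-\alpha}\Big\{\frac{G(\sigma+R)}\sigma\Big\}^{\alpha}. \tag{S3}
$$

By Lemmas S2(i) and S5, a subset of $\Theta$ is negligible if $\Psi e^{-b/(2n\sigma^2)}\le c_0$ on it, where $c_0>0$ depends only on $(\gamma,\kappa,\delta)$.

For $\sigma\ge1$, (S2) gives $\Psi\le C(\sigma+R)^{-\delta}$. For $\sigma\le1$, we have $g_\sigma(R)\le\{R\,\ell(R/\sigma)^{1+\gamma}\}^{-1}$ and $G(\sigma+R)\le CR\,\ell(R/\sigma)^{1+\gamma}$. Hence

$$
\Psi\le C\Big\{\frac{\Omega(\sigma)}R\Big\}^{1-2\alpha},\qquad
\Omega(\sigma)=\frac{\sigma^{-\alpha/(1-2\alpha)}}{\{1+\log(1/\sigma)\}^{1+\gamma}} . \tag{S4}
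$$

The function $\log\Omega$ is convex in $\log(1/\sigma)$, and $\Omega(n^{-1/2})\le C\omega_n$. If $\sigma=n^{-1/2}/x$ with $x\ge1$, then
$$
\Omega(\sigma)^{1-2\alpha}e^{-b/(2n\sigma^2)}\le\Omega(n^{-1/2})^{1-2\alpha}x^{1/2}e^{-bx^2/2}\le(C'\omega_n)^{1-2\alpha}.
$$
Consequently, for any $\sigma_1\in[n^{-1/2},1]$ and all $\sigma\le\sigma_1$,

$$
\Psi e^{-b/(2n\sigma^2)}\le C\Big[\frac{\max\{\Omega(\sigma_1),C'\omega_n\}}R\Big]^{1-2\alpha}. \tag{S5}
$$

*Part (ii).* Combine the bound for $\sigma\ge1$ with (S5) for $\sigma_1=1$, noting that $\Omega(1)=1$.

*Part (iii).* Given $C_1$, choose $c'$ so that $C'\omega_n\le1/\log C_1$ in (S5). Boundedness of $\omega_n$ forces $\alpha\to0$, so $\Omega(1/C_1)\le1/\log C_1$ for large $n$. Consider a point outside $\Theta_1$. If $\sigma\ge1$, then $\sigma+R>C_1$. If $1/C_1\le\sigma<1$, then $R>C_1$ and we use (S5) with $\sigma_1=1$. If $\sigma<1/C_1$, we use (S5) with $\sigma_1=1/C_1$. In every case $\Psi e^{-b/(2n\sigma^2)}\le C(\log C_1)^{-\delta}$, which is below $c_0$ for large $C_1$.

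*Part (iv).* If $|z|\le n/2$, at least $\delta n$ indices in $\mathcal K$ have $z_i=0$. By Lemma S1(i), each of them contributes an extra factor $(1+|\xi_i-u_i|/\sigma)^{-1/\delta}$ to (S1). By the replacement rule, (S3) then holds with $\Psi/(1+R/\sigma)$ in place of $\Psi$. This quantity is at most $C(\sigma+R)^{-\delta}$ for $\sigma\ge1$, and at most $C\sigma^{1/2}/R$ for $\sigma\le1$ by (S4). It is below $c_0$ outside $\Theta_1$ when $C_1$ is large. ∎

We now fix $C_1$. By (A.1), $P\{|u_1|\ge\|\Delta\|/(2\kappa)\}\ge1/2$. Hence, on $\Theta_1$,

$$
E\min(1,|u_1|)\ge c\|\Delta\|,\qquad E\min(1,u_1^2)\ge c\|\Delta\|^2. \tag{S6}
$$

**Lemma S7.** *Let $\psi(s)=s/\log(e/s)$, with $\psi(0)=0$, and let $D=\|\Delta\|^2+(\sigma-1)^2+\psi(s)$. Then w.h.p., on $\Theta_1\times[0,1]$,*
$$
L(\beta,\sigma,s)/L_0\le q^{CJ}\exp(-cnD+CT). \tag{S7}
$$
*Consequently, $\Theta_1\cap\{nD+J\log q>C'T\}$ is negligible for large $C'$.*

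*Proof.* Let $P_0$ be the law of $(x_1,\xi_1)$. Let $P_\theta$ be the law of $(x_1,u_1+\sigma\varepsilon)$, where $\varepsilon\sim f_s$ is independent of $x_1$. Put $h^2=1-\int\sqrt{dP_0\,dP_\theta}$. We first show that $h^2\ge cD$.

Let $s>0$, and consider the event that the last coordinate exceeds $t=t_0\log(e/s)$ in absolute value. Since $f_1$ is symmetric and unimodal, its $P_\theta$-probability is at least $s\int_{|x|>C_1t}f_1(x)\,dx\ge cs/t$. Its $P_0$-probability is at most $e^{-t^2/2}$, which is at most $cs/(4t)$ for a large constant $t_0$. Thus $h^2\ge c\psi(s)\ge cs^2$.

It follows that the total variation distance between $P_0$ and $P_{(\beta,\sigma,0)}$ is at most $\sqrt2h+s\le Ch$. On the other hand, comparing the distribution functions of $N(0,1)$ and $N(u,\sigma^2)$ at $0$ and $1$ shows that their distance is at least $c\min(1,|u|+|\sigma-1|)$. By (S6), $h\ge c(\|\Delta\|+|\sigma-1|)$. Hence $h^2\ge cD$.

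By Lemma S1, on $\Theta_1$ the ratio $L(\beta,\sigma,s)/L_0$ is at most
$$
\Gamma(\theta)=\max_{|\mathcal L|=m}\ \prod_{i\notin\mathcal L}\frac{dP_\theta}{dP_0}(x_i,\xi_i)\prod_{i\in\mathcal L}CG(C_1+|u_i|).
$$
Moreover,
$$E\,\Gamma(\theta)^{1/2}\le\binom nmC^m(1-h^2)^{n/2}\le e^{-cnD+CT}.$$
Lemma S3, applied to $\frac12\log\Gamma+cnD-CT$, gives (S7) for $s\ge1/n$. For $s<1/n$, use $f_s\le f_{1/n}/(1-1/n)$ and the monotonicity of $\psi$.

Finally, the right side of (S7) equals $q^{(C+c)J}\exp\{-c(nD+J\log q)+CT\}$. The last assertion follows from Lemmas S2(i) and S5, because $T\to\infty$. ∎

Lemma S7 only bounds the effect of the outliers by $\{\alpha\log(e/\alpha)\}^{1/2}$. The next lemma removes the square root by comparing $\beta$ with $\beta_0$ at the same value of $(\sigma,s)$.

**Lemma S8.** *For large $C'$,*
$$\sup_{y\in\mathcal Y_m}\Pi\big(n\|\Delta\|^2+J\log q>C'nr_n^2\ \big|\ y,\Theta_1\big)\to0\quad\text{in probability.}$$

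*Proof.* Let $\bar s=\min(r_n^2,1/4)$, so that $\bar s\ge\max(\alpha^2,1/n)$. We first work on $\Theta_1\times[\bar s,1]$.

*Uncontaminated data.* Put $V_i=\rho_s((\xi_i-u_i)/\sigma)-\rho_s(\xi_i/\sigma)$. Writing $\rho_s(x)-\rho_s(0)=\int_0^\infty\rho_s'(t)1\{|x|>t\}\,dt$, we obtain
$$
E[V_i\mid x_i]=\int_0^\infty\rho_s'(t)\int_0^{|u_i|}\{\phi(\sigma t-v)-\phi(\sigma t+v)\}\,dv\,dt\ \ge\ c\min(1,u_i^2).
$$
The inequality holds because the integrand is nonnegative and $\rho_s'\ge c$ on $[1,2]$. By (S6), $EV_i\ge c\|\Delta\|^2$.

Lemma S1(iv) also gives $|V_i|\le C|u_i|(1+|\xi_i|+|u_i|)$, so the sub-exponential norm of $V_i$ is at most $C\|\Delta\|$. A centered variable with sub-exponential norm $K$ has log moment generating function at most $Ct^2K^2$ for $|t|\le c/K$ (Vershynin, 2018, Proposition 2.7.1). Hence $Ee^{-tV_i}\le e^{-c\|\Delta\|^2}$ for a small constant $t>0$. Lemma S3 yields, w.h.p.,

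$$
-\sum_{i=1}^nV_i\le-cn\|\Delta\|^2+C(J+1)\log q. \tag{S8}
$$

*Outliers.* Suppose that $m\ge1$ and put $\lambda=\log(e/\alpha)$. Since $s\ge\alpha^2$, the function $\rho_s$ is $C\sqrt\lambda$-Lipschitz. Therefore

$$
\log\frac{L(\beta,\sigma,s)}{L(\beta_0,\sigma,s)}\le-\sum_{i=1}^nV_i+C\sqrt\lambda\sum_{i\in\mathcal L}|u_i|. \tag{S9}
$$

Apply Lemma S3 to
$$
F=\max_{|\mathcal L|=m}\sum_{i\in\mathcal L}\frac{u_i^2}{\kappa^2(\|\Delta\|^2+1/n)}-2m\lambda,
$$
which satisfies $Ee^F\le\binom nm2^me^{-2m\lambda}\le1$. By the Cauchy–Schwarz inequality and $\alpha\lambda\le1$, we get
$$
\sqrt\lambda\sum_{i\in\mathcal L}|u_i|\le C\,(n\|\Delta\|^2+1)^{1/2}\{n\alpha^2\lambda^2+(J+1)\log q\}^{1/2}.
$$
Combining this with (S8), (S9) and the arithmetic–geometric mean inequality gives

$$
L(\beta,\sigma,s)\le L(\beta_0,\sigma,s)\,q^{CJ}\exp(-cn\|\Delta\|^2+Cnr_n^2). \tag{S10}
$$

For $m=0$, (S10) follows from (S8) alone.

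*Integration.* If $\|\Delta\|_\infty\le q^{-5}$, then $|u_i|\le q^{-3}$, and $\rho_s$ is $C\sqrt{\log n}$-Lipschitz. Hence $L(\beta,\sigma,s)\ge L(\beta_0,\sigma,s)/2$ for such $\beta$. Let $E=\Theta_1\cap\{n\|\Delta\|^2+J\log q>Knr_n^2\}$. By (S10) and Lemma S2, for each $\sigma$ and each $s\ge\bar s$,
$$
\int 1_E\,L(\beta,\sigma,s)\,\Pi(d\beta\mid\sigma)\le e^{(C'-cK)nr_n^2}\int1_{\Theta_1}L(\beta,\sigma,s)\,\Pi(d\beta\mid\sigma).
$$
For $s<\bar s$ we have $f_s\le f_{s+\bar s}/(1-2\bar s)$, so
$$\int_0^{\bar s}L(\beta,\sigma,s)\,ds\le e^{4nr_n^2}\int_{\bar s}^1L(\beta,\sigma,s)\,ds .$$
Integrating over $(\sigma,s)$ gives $Q(E)\le e^{(C'-cK)nr_n^2}Q(\Theta_1)$. Take $K$ large and note that $nr_n^2\to\infty$. ∎

## S2 Proof of Theorem 1

Part (a) follows from Lemmas S6(iii) and S8. Part (b) is Lemma S6(ii).

For part (c), let $\omega=c_1\omega_n$, where the constant $c_1\in(0,1)$ is chosen below. Taking $M\ge1/c_1$, we have $1\le\omega\le n^{1/(8\delta)}$. Put $\beta^*=\beta_0+(\omega,0,\dots,0)^\top$. Set $y_i=x_i^\top\beta^*$ for $i\le m$ and $y_i=y_i^0$ otherwise. By Lemma S6(i), it suffices to show that the posterior probability of
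$$E=\Theta\cap\{\|\beta-\beta^*\|\ge\omega/2\}$$
tends to zero. The constants in the following bounds do not depend on $c_1$.

*Upper bound on $E$.* Apply the replacement rule with $v=(1,-\Delta)$ and $v=(0,\beta^*-\beta)$. On $E$, it gives
$$L(\beta,\sigma,s)\le C^nq^{CJ}g_\sigma(1)^{n-m}g_\sigma(\omega/2)^m.$$
We have $g_\sigma(1)\le1/(1+\sigma)$. The inequality $\ell(t)\le\ell(t/\sigma)\ell(\sigma)$ gives $g_\sigma(\omega/2)\le C\ell(\sigma)^{1+\gamma}g(\omega)$. Hence $g_\sigma(1)g_\sigma(\omega/2)\le Cg(\omega)$. Since $n-m\ge m$, Lemma S2(i) gives

$$
\int_EL\,d\Pi\le C^n\{\omega\,\ell(\omega)^{1+\gamma}\}^{-m}. \tag{S11}
$$

*Lower bound on the marginal likelihood.* Restrict the integral to
$$s\ge1/2,\qquad n^{-1/2}\le\sigma\le2n^{-1/2},\qquad \|\beta-\beta^*\|_\infty\le q^{-5}.$$
This set has prior probability at least $e^{-C'n}$, by Lemma S2(ii) and the form of the gamma density. On it, each outlier has a residual of size at most $q^{-3}\le\sigma$ and contributes at least $c\sqrt n$ to the likelihood.

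Each other residual has size at most $\omega Z_i$, where $Z_i=1+|\xi_i|+|x_{i1}|$. By Lemma S1, its contribution is at least
$$c\,g_\sigma(\omega)Z_i^{-2-\gamma}\ge c\{\omega(\log n)^{1+\gamma}\}^{-1}Z_i^{-2-\gamma}.$$
On $\mathcal E$ we have $\sum_i\log Z_i\le Cn$. Thus

$$
\int L\,d\Pi\ge e^{-C'n}\,n^{m/2}\{\omega(\log n)^{1+\gamma}\}^{-(n-m)}. \tag{S12}
$$

*Comparison.* Dividing (S11) by (S12) gives
$$
\Pi(E\mid y)^{1/n}\le C'\Big(\frac\omega{\omega_n}\Big)^{1-2\alpha}\Big\{\frac{\log n}{\ell(\omega)}\Big\}^{(1+\gamma)\alpha}.
$$
If $\alpha\le1/\log\log n$, the last factor is at most $e^{1+\gamma}$. Otherwise $\ell(\omega)\ge(\alpha/4)\log n$ for large $n$, and the factor is at most $(4/\alpha)^{(1+\gamma)\alpha}\le C$. Hence $\Pi(E\mid y)\le(C'c_1^{2\delta})^n$, which tends to zero for small $c_1$. Taking $M>2/c_1$ completes the proof. ∎

## S3 Proof of Theorem 2

(a) Choose points $(\beta,\sigma)$ and $(\beta,2\sigma)$ at which the prior density is finite. The ratio of the posterior densities with and without $y_1$ equals $\sigma^{-1}f((y_1-x_1^\top\beta)/\sigma)$ times a factor that is free of the parameters. This ratio tends to one at both points, so $f(2t)/f(t)\to1/2$ as $t\to\infty$. For any $\nu>0$, we therefore have $f(2t)\ge2^{-1-\nu}f(t)$ for all large $t$. Iteration and monotonicity give (T).

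(b) The residual $y_i-x_i^\top\beta$ equals $w_i^\top v$. Here $v=(\sigma_0,\beta_0-\beta)$ for a genuine observation, and $v=(\sigma^*,\beta^*-\beta)$ for an outlier. Let $L$ be the likelihood. If $\|\beta-\beta^*\|\ge\eta$, Lemma S4(i) gives
$$EL\le K^n,\qquad K=\frac{\kappa}{2\min(\sigma_0,\eta)},$$
for all $\sigma$ and $f$. The same argument with $\sigma^*$ in place of $\eta$ applies to every $\beta$, so the posterior is almost surely proper. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$
\int_{\|\beta-\beta^*\|\ge\eta}L\,d\Pi\le(2K)^n. \tag{S13}
$$

Note that $K$ does not depend on $\sigma^*$.

Now let $\sigma^*\le1$ and $\nu=\alpha/2$. Restrict the parameters to $\|\beta-\beta^*\|\le\sigma^*$, $\sigma^*\le\sigma\le2\sigma^*$, and the event in (T). This set has positive prior probability, which does not depend on $n$. Put
$$Z_i=2+(1+\sigma_0)|\xi_i|+(1+\|\beta^*-\beta_0\|)\|x_i\|.$$
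A residual $r$ contributes at least $c\sigma^\nu(\sigma+|r|)^{-1-\nu}$ to $L$. For an outlier, $\sigma+|r|\le\sigma^*Z_i$, so its contribution is at least $c(\sigma^*)^{-1}Z_i^{-2}$. For a genuine observation, $\sigma+|r|\le Z_i$, so its contribution is at least $c(\sigma^*)^\nu Z_i^{-2}$. The strong law of large numbers gives
$$
\liminf_{n\to\infty}\frac1n\log\int L\,d\Pi\ge\frac\alpha2\log\frac1{\sigma^*}+\log c-2E\log Z_1 .
$$
For small $\sigma^*$, the right side exceeds $\log(2K)$. Comparison with (S13) completes the proof. ∎

## S4 Proof of Theorem 3

By Lemma S6(iv), $\Pi_{\rm cap}(\Theta_1^c\mid y)\to0$ uniformly in $y$. Let $\alpha_0>0$ be a small constant. By passing to subsequences, we may treat the cases $\alpha>\alpha_0$ and $\alpha\le\alpha_0$ separately. In the first case $r_n\ge\alpha_0$, and any $M\ge C_1/\alpha_0$ suffices.

In the second case, $T/n\le\alpha_0\log(e/\alpha_0)+o(1)$. For small $\alpha_0$, Lemma S7 therefore gives $\Pi(s\ge1/2\mid y,\Theta_1)\to0$. Given all other variables, $s$ has the ${\rm Beta}(1+|z|,1+n-|z|)$ distribution. If $|z|>n/2$, this distribution puts mass at least $1/2$ on $[1/2,1]$. Hence

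$$
\Pi(|z|>n/2\mid y,\Theta_1)\le2\,\Pi(s\ge1/2\mid y,\Theta_1)\to0. \tag{S14}
$$

For $E=\{\|\Delta\|>Mr_n\}$,
$$
\Pi_{\rm cap}(E\mid y)\le\Pi_{\rm cap}(\Theta_1^c\mid y)+\frac{\Pi(E\mid y,\Theta_1)}{\Pi(|z|\le n/2\mid y,\Theta_1)} .
$$
For large $M$, the right side tends to zero uniformly by Lemma S8 and (S14). ∎

## S5 Proof of Theorem 4

Put $N=m+k\log q$ and $\Lambda=N(\log n)^4$, so that $\Lambda k\log q=o(\sqrt n)$. Then $\omega_n\to0$, $nr_n^2\le Ck\log q$ and $T\le CN\log n$.

*Localization.* For large $C'$, define
$$
\mathcal G=\{(\beta,\sigma)\in\Theta_1:\ n\|\Delta\|^2+J\log q\le C'k\log q,\ \ n(\sigma-1)^2\le C'N\log n\},
$$
and let $I=[n^{-2},\,C'N(\log n)^2/n]$. The conditional beta density of $s$ is at most $n+1$, so $\Pi(s<n^{-2}\mid y)\le(n+1)/n^2$. Together with Lemmas S6–S8, this shows that $\Pi(\mathcal G\times I\mid y)\to1$ uniformly.

Lemmas S5–S7 with $m=0$ show that $\Pi_N(\mathcal G\mid y^0)\to1$. They also show that, w.h.p. on $\Theta_1$,

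$$
\frac{d\Pi_N(\cdot\mid y^0)}{d\Pi}\le q^{CJ+C'k}e^{-cn(\sigma-1)^2}. \tag{S15}
$$

On $\mathcal G$, we have $\|\Delta\|_1\le\sqrt{J+k}\,\|\Delta\|+C_1q^{1-A}$. Hence $\max_i|u_i|\le C'k\log q/\sqrt n$ on $\mathcal E$. In particular, $\eta:=\max_i|u_i|+|\sigma-1|$ is $o(1/\log n)$, uniformly on $\mathcal G$.

*Comparison of the likelihoods.* Let $L_N$ be the normal likelihood of $y^0$. For $s\in I$, put
$$
W(\beta,\sigma)=\log\frac{L(\beta,\sigma,s)}{L_N(\beta,\sigma)}-\log\frac{L(\beta_0,1,s)}{L_N(\beta_0,1)} .
$$
Move along the segment from $(\beta_0,1)$ to a point of $\mathcal G$ in unit time. The standardized residual $t_i=(\xi_i-u_i)/\sigma$ moves with speed at most $C\eta\sqrt{\log n}$. Hence $t_i^2\le\xi_i^2+1$ throughout.

An index in $\mathcal L$ contributes the change in $t_i^2/2-\rho_s((\zeta_i-u_i)/\sigma)$. By Lemma S1(iv) and $s\ge n^{-2}$, this change is at most $C\eta\log n$ in absolute value, whatever $\zeta_i$ is.

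An index in $\mathcal K$ contributes the change in $\log\{f_s(t_i)/\phi(t_i)\}$. Since $s\le1/2$, Lemma S1 gives, for $t\ne0$,
$$
\Big|\frac d{dt}\log\frac{f_s(t)}{\phi(t)}\Big|=\frac{s\,|f_1'(t)+tf_1(t)|}{f_s(t)}\le Cse^{t^2/2}.
$$
Also, $E[e^{\xi_1^2/2}1\{|\xi_1|\le2\sqrt{\log n}\}]\le2\sqrt{\log n}$, so $\sum_ie^{\xi_i^2/2}\le n\log n$ w.h.p. The indices in $\mathcal K$ thus contribute at most $C'N(\log n)^{7/2}\eta$ in total. We conclude that, uniformly in $y$ and $s\in I$,
$$
|W|\le\Lambda\eta\le o(1)+\Lambda|\sigma-1|\qquad\text{on }\mathcal G .
$$

*Conclusion.* Let $K$ be a large constant. On the part of $\mathcal G$ where $n(\sigma-1)^2\le Kk\log q$, we have $W=o(1)$. On the rest of $\mathcal G$, we have $|W|\le cn(\sigma-1)^2/2$, because $\Lambda=o(\sqrt n)$. By (S15) and Lemma S2(i), the $\Pi_N$-integral of $e^{|W|}$ over that part is at most $e\,q^{(C'-cK/2)k}$, which tends to zero. Therefore $e^W1_{\mathcal G}\to1$ in $L^1(\Pi_N)$, uniformly in $y$ and $s\in I$.

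Given $s$ and the event $\mathcal G$, the EH posterior of $(\beta,\sigma)$ has density proportional to $e^W1_{\mathcal G}$ with respect to $\Pi_N$. Its total variation distance from $\Pi_N$ thus tends to zero uniformly. Averaging over $s$ and using $\Pi(\mathcal G\times I\mid y)\to1$ proves the first assertion. The assertion for $\Pi_{\rm cap}$ follows because $\Pi(|z|\le n/2\mid y)\to1$ uniformly, by Lemma S6(iii) and (S14). ∎
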